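# DO ROW AND COLUMN CORRELATIONS SHARE MORE THAN TWO MOMENTS?

Claude

*Autonomous unpublished manuscript*

Efron (2009) showed that the row correlations and column correlations of a doubly standardized $m\times n$ matrix have mean 0 and a common variance, fixed by the eigenvalues. As a statement about limiting histogram shapes, this cannot be improved. Let the rank $K$ tend to infinity with $K=o(\min(m,n))$, and prescribe any nonzero eigenvalues whose rescaled histogram converges along with its second moment. We construct matrices with exactly these eigenvalues whose standardized row and column correlation histograms approach *any* two distributions of mean 0 and variance 1. A single dominant eigenvalue does restrict the limiting shapes, but no algorithm can find all the restrictions. Using the theorem $\mathrm{MIP}^*=\mathrm{RE}$, we show that the distance from a given shape to the attainable set is then uncomputable.

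**1. Introduction.** A matrix $X$ whose rows and columns all have mean 0 and variance 1 yields three histograms: one of its row correlations, one of its column correlations, and one of the nonzero eigenvalues of $X'X$. Theorem 1 of Efron (2009), called *Efron's identity* below, says that the first two have mean 0 and a common variance, which can be read from the eigenvalues. We ask what else the three histograms must have in common.

The question arises in testing whether microarrays are independent. In Efron's Cardio example, with 20,426 genes and 44 arrays, both correlation histograms have standard deviation 0.283. Their shapes also look much alike, a resemblance he connects with the identity. He then examines the longer right tail of the column histogram for evidence of dependence, using a normal-theory null. If the row correlations or eigenvalues determined more about the column histogram, one might hope to do this without assuming normality.

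Sections 2 and 3 show that in general they determine nothing more about its limiting shape. When the rank grows but stays small compared with both dimensions, all three shapes can be chosen separately, subject only to their normalizations and finite variance. This remains so when the columns are independent draws from one distribution.

Sections 4 and 5 consider limits in which one eigenvalue supplies a fixed share of the correlation variance and each of the others a vanishing share. New constraints now appear, and we give a simple one. The complete set of constraints cannot be computed, even approximately. Remarks are collected in Section 6.

Later work on Efron's problem includes the tests of Muralidharan (2010) and Chen and Liu (2018), the limits on invariant tests in Hoff (2016), and the analysis of double standardization in Olshen and Rajaratnam (2010). I know of no earlier description of the possible histograms. Horn's (1954) theorem gives correlation matrices with prescribed eigenvalues, but does not control the off-diagonal entries. Particular shapes are familiar: the normal for random points on a sphere [Cai, Fan and Jiang (2013)], and $\pm1$ for equiangular tight frames [Fickus, Mixon and Tremain (2012)]. For the related problem of trigonometric sums, Berkes (1991) and Fukuyama and Takahashi (2008) obtain special families of nonnormal limits.

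**2. Three histograms.** Throughout, $X$ is $m\times n$ and *doubly standardized*: every row and column has mean 0 and mean square 1. Its row and column correlation matrices are
$$\mathbf{cor}=XX'/n\qquad\text{and}\qquad\mathbf{Cor}=X'X/m.$$
The nonzero eigenvalues $e_1\ge\dots\ge e_K$ of $X'X$ sum to $mn$. Efron's identity states that the entries of either correlation matrix, diagonal included, have mean 0 and variance $c_2=\sum e_k^2/(mn)^2$. Define
$$\lambda_k=e_k\Big/\Big(\sum_l e_l^2\Big)^{1/2},\qquad \Lambda=\operatorname{diag}(\lambda_k),\qquad \tau=\sum_k\lambda_k=c_2^{-1/2}.\tag{2.1}$$

By a *histogram* we mean an empirical distribution. Let $F_X$ and $G_X$ be the histograms of the entries of $\tau\,\mathbf{cor}$ and $\tau\,\mathbf{Cor}$. Both have mean 0 and variance 1. Let $H_X$ be the histogram of the $K$ ratios $e_k/\bar e$, where $\bar e=mn/K$.

Distributions are compared in the Wasserstein distance $W$, the smallest root mean square difference over all couplings. Convergence of distributions means convergence in $W$, that is, weak convergence together with convergence of second moments.

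THEOREM 1. *Consider a sequence of sizes $(m,n,K)$ with $K\to\infty$, and positive numbers $e_1\ge\dots\ge e_K$ summing to $mn$, such that the histogram of $e_k/\bar e$ converges. Let $F$ and $G$ be any distributions with mean 0 and variance 1. The following are equivalent:*

(a) $K/\min(m,n)\to0$.

(b) *For all but finitely many terms of the sequence there are doubly standardized $m\times n$ matrices $X$ for which $X'X$ has exactly these nonzero eigenvalues, with*
$$F_X\to F\qquad\text{and}\qquad G_X\to G.\tag{2.2}$$

The triples $(F_X,G_X,H_X)$ are therefore dense among all triples $(F,G,H)$ in which $F$ and $G$ have mean 0 and variance 1, and $H$ is a distribution on $[0,\infty)$ with mean 1 and finite variance. Any continuous equation or inequality satisfied by the three histograms of every $X$ follows from these normalizations alone. For example, all nonzero eigenvalues can be equal while the row correlations look normal and the column correlations look like a reflected exponential.

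Assuming independent columns does not help.

COROLLARY. *For each such triple $(F,G,H)$ there is a sequence of random $m$-vectors $\mathbf x$, with correlation matrices $\Sigma$ and effective sample sizes $\tilde m=m^2/\operatorname{tr}\Sigma^2$, having these properties:*

- *The histogram of the entries of $\tilde m^{1/2}\Sigma$ tends to $F$.*
- *The histogram of the nonzero eigenvalues of $\Sigma$, scaled to mean 1, tends to $H$.*
- *If $R$ is the sample correlation of two independent copies of $\mathbf x$, the distribution of $\tilde m^{1/2}R$ tends to $G$.*

PROOF. Let $\mathbf x$ be a uniformly chosen column of the matrix in Theorem 1. Then $\Sigma=\mathbf{cor}$, $\tilde m=\tau^2$, and $\tau R$ has distribution $G_X$. $\square$

One direction of Theorem 1 is quick. The eigenvalue assumption makes $\tau^2/K$ converge to a positive limit, and also gives $\lambda_1\to0$. The diagonal entries of $\tau\,\mathbf{Cor}$ equal $\tau\to\infty$ and contribute $\tau^2/n$ to the second moment of $G_X$. Convergence in $W$ forces this contribution to vanish. The same holds for rows, so (b) implies (a).

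**3. The construction.** We work with real functions on finite abelian groups, under the uniform distribution. Write $f=\sum_\chi\hat f(\chi)\chi$ for the expansion in characters, $\|f\|$ for the root mean square, and $\mathcal L(f)$ for the distribution of $f$. The matrix with entries $f(\gamma_1-\gamma_2)$ has histogram $\mathcal L(f)$ and eigenvalues proportional to the $\hat f(\chi)$. We therefore need a function with a given distribution and a given list of positive coefficients.

Three lemmas make the coefficients first nonnegative, then equal, and then as prescribed. Each uses a device from McFarland's (1973) difference sets and the Steiner frames of Fickus, Mixon and Tremain (2012): divide a vector space into lines, and attach orthogonal functions to different lines. A *line* $\ell$ is a one-dimensional subspace, and $1_\ell$ is its indicator.

LEMMA 1. *Let $F$ have mean 0 and variance 1, and let $\varepsilon>0$. For some $k\ge2$ there is a function $\varphi$ on $\mathbb F_2^k$ with mean 0, nonnegative Fourier coefficients, and $W(\mathcal L(\varphi),F)\le\varepsilon$.*

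PROOF. Let $q\ge4$ be a power of 2, and choose $r$ with $(1-1/q)^r\le1/q$. Let $N$ be the time of the first success in $r$ independent trials of success probability $1/q$, with $N=r+1$ if all fail.

Cut $(0,1)$ into consecutive intervals of lengths $P\{N=i\}$, and let $v(i)$ be the average of $F^{-1}(1-t)$ over the $i$th interval. Then $v$ is nonincreasing, and $v(N)$ has mean 0 and variance at most 1. The intervals have length at most $1/q$, so the distribution of $v(N)$ tends to $F$ as $q\to\infty$. Revealing the trials one at a time gives
$$v(N)=\sum_{i=1}^r b_i\,1\{N\ge i\}\big(1\{N=i\}-1/q\big),\tag{3.1}$$
where $b_i=v(i)-E\{v(N)\mid N>i\}\ge0$.

We realize these trials on vector spaces over $\mathbb F_q$. Start with $V_0=\mathbb F_q$ and $T_0=V_0\setminus\{0\}$. Suppose $T_{i-1}\subset V_{i-1}$ consists of the nonzero points on a family $\mathcal S_i$ of lines. Writing $\ell(x)$ for the line through $x\neq0$, put
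$$V_i=V_{i-1}\times\mathbb F_q^{\mathcal S_i},\qquad T_i=\{(x,y):x\in T_{i-1},\ y_{\ell(x)}\ne0\}.$$
The set $T_i$ is closed under nonzero scalar multiplication, so the recursion continues. Define
$$u_i(x,y)=\sum_{\ell\in\mathcal S_i}1_\ell(x)\big(1\{y_\ell=0\}-1/q\big),\tag{3.2}$$
regarded as a function on $V_r$, and let $\varphi=\sum b_iu_i$. As a group, $V_r$ is $\mathbb F_2^k$ for some $k$.

The indicator of a subgroup has nonnegative Fourier coefficients, and still does after its mean is subtracted. Hence $\varphi$ has nonnegative coefficients and mean 0.

Split $u_i=u_i^\circ+u_i^*$ into its parts on $x\ne0$ and $x=0$. Each line has $q-1$ nonzero points and the $y_\ell$ are independent, so $\|u_i^*\|^2=\|u_i^\circ\|^2/(q-1)$. Both sequences are martingale differences, giving
$$\Big\|\sum b_iu_i^*\Big\|^2=\Big\|\sum b_iu_i^\circ\Big\|^2\Big/(q-1).$$
By (3.1), $\sum b_iu_i^\circ$ is distributed as $v(N)$ given that the $V_0$ coordinate is nonzero. It vanishes on the remaining event, of probability $1/q$. Thus $\mathcal L(\varphi)\to F$ as $q\to\infty$. $\square$

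The coefficients of $\varphi$ may be very unequal. We next split each into many equal pieces, using more pieces for the larger ones.

LEMMA 2. *Fix $\varphi$ as in Lemma 1. For every $\theta\ge1$ there are a finite abelian group $\Omega_\theta$ and a real function $\psi_\theta$ on $\mathbb F_2^k\times\Omega_\theta$ such that:*

(i) *Every nonzero coefficient of $\psi_\theta$ equals $1/\theta$ and belongs to a character that is nontrivial on $\mathbb F_2^k$.*

(ii) *$\mathcal L(\psi_\theta)\to\mathcal L(\varphi)$ as $\theta\to\infty$.*

(iii) *$|\Omega_\theta|$ is bounded when $\theta$ is bounded.*

PROOF. For a prime $p$, define on $\mathbb F_p^2\times\mathbb F_2^{p+1}$ the function
$$B_p(x,y)=\sum_\ell1_\ell(x)(-1)^{y_\ell},\tag{3.3}$$
summing over the $p+1$ lines of $\mathbb F_p^2$. All its nonzero coefficients equal $1/p$. Resetting its value to 1 on $x=0$ gives a $\pm1$-valued function $s_p$, with $\|B_p-s_p\|^2=(p+2)/p^2$.

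Write $\varphi(z)=\sum_t\hat\varphi(t)(-1)^{t\cdot z}$. The real matrix with entries $1\{t\cdot v=1\}$, indexed by nonzero $t,v\in\mathbb F_2^k$, has row sums $2^{k-1}$. Its square is $2^{k-2}(I+\mathbf 1\mathbf 1')$, so it is invertible. We can therefore find real numbers $\xi_v$ with
$$\sum_{v:\,t\cdot v=1}\xi_v=\log\hat\varphi(t)\qquad\text{whenever }\hat\varphi(t)>0.$$
Let $p_v$ be the least prime exceeding $\exp(\xi_v+2^{1-k}\log\theta)$, and let $P_t=\prod_{v:\,t\cdot v=1}p_v$. Ratios of consecutive primes tend to 1, so $P_t/\theta\to\hat\varphi(t)$ for these $t$.

Let $\Omega_\theta$ be the product over $v$ of the domains of $B_{p_v}$, and set
$$\psi_\theta(z,\omega)=\sum_{t:\,\hat\varphi(t)>0}\frac{P_t}{\theta}(-1)^{t\cdot z}\prod_{v:\,t\cdot v=1}B_{p_v}(\omega_v).\tag{3.4}$$
Properties (i) and (iii) are immediate.

For (ii), let $g(\omega)\in\mathbb F_2^k$ be the sum of those $v$ for which $s_{p_v}(\omega_v)=-1$. Then
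$$\prod_{v:\,t\cdot v=1}s_{p_v}(\omega_v)=(-1)^{t\cdot g(\omega)}.$$
The factors in (3.4) are independent and their number is fixed. Replacing each $B_{p_v}$ by $s_{p_v}$ shows that $\|\psi_\theta-\varphi(z+g(\omega))\|\to0$. Finally, $z+g(\omega)$ is uniformly distributed. $\square$

LEMMA 3. *Let the $\lambda_k$ come from eigenvalues as in Theorem 1, and put $J=\lfloor K/2\rfloor$. Let $F$ have mean 0 and variance 1, and let $\varepsilon>0$. For some constant $C$ and all large $K$, there are an abelian group $\Gamma$ with $|\Gamma|\le CK$ and distinct characters $\chi_1,\bar\chi_1,\dots,\chi_J,\bar\chi_J$ such that*
$$f^*=\sum_{j=1}^J2\lambda_{2j}\operatorname{Re}\chi_j\qquad\text{satisfies}\qquad W(\mathcal L(f^*),F)\le\varepsilon.\tag{3.5}$$

PROOF. It suffices to obtain error $O(\varepsilon^{1/2})$ for $\varepsilon<1$, with an absolute implied constant. We compare lists of nonnegative numbers by padding with zeros, sorting, and taking Euclidean distance. This is the least distance over all matchings of the lists.

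The histogram of $K^{1/2}\lambda_k$ converges to a distribution with second moment 1. Approximate that limit within $\varepsilon$ by finitely many positive values $h_b$ with masses $\pi_b$, any remaining mass being at 0, such that $\sum\pi_bh_b^2=1$. For large $K$, the list $(\lambda_k)$ is within $2\varepsilon$ of the list having
$$\lfloor\pi_bK\rfloor\ \text{ copies of }\ h_b/K^{1/2}\quad\text{for each }b.\tag{3.6}$$

By Lemmas 1 and 2, choose $\varphi$ and $\theta_0$ so that $W(\mathcal L(\psi_\theta),F)\le\varepsilon$ for $\theta\ge\theta_0$. Then $\|\psi_\theta\|$ is within $\varepsilon$ of 1. Fix an odd prime $q>\varepsilon^{-2}$. Let $s$ be the largest integer for which, with $w=q^{1-s}$, all the numbers
$$\theta_b=wK^{1/2}/h_b$$
are at least $\theta_0$. Then $w$ has exact order $K^{-1/2}$, the $\theta_b$ are bounded, and $\Omega=\prod_b\Omega_{\theta_b}$ has bounded size.

The space $\mathbb F_q^s$ has $L=(q^s-1)/(q-1)$ lines, and $Lw\to q/(q-1)$. Give each line a label $b(\ell)$, using label $b$ for $L_b$ lines, where $L_b/L\to\pi_bh_b^2$.

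Identify $\mathbb F_2^k$ additively with the field of $Q=2^k$ elements. Let $Y=\mathbb F_Q^{j}$, where $j$ is least with $Q^{j-1}\ge L$, so that $|Y|\le Q^2L$. Choose distinct linear forms $z_\ell:Y\to\mathbb F_Q$, each with first coefficient 1. They are uniformly distributed and pairwise independent. On $\Gamma=\mathbb F_q^s\times Y\times\Omega$ define
$$f(x,y,\omega)=\sum_\ell1_\ell(x)\,\psi_{\theta_{b(\ell)}}\big(z_\ell(y),\omega_{b(\ell)}\big).\tag{3.7}$$
The size of $\Gamma$ is at most a constant times $w^{-2}$, and hence at most a constant times $K$.

By Lemma 2(i) and pairwise independence, different terms of (3.7) use disjoint sets of characters. A term with label $b$ has squared norm $w\|\psi_{\theta_b}\|^2$, and all its nonzero coefficients equal $w/\theta_b=h_b/K^{1/2}$. The number of coefficients of $f$ having this value is therefore
$$L_bw\|\psi_{\theta_b}\|^2K/h_b^2=\pi_bK\,(1+O(\varepsilon)).$$
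So the coefficient list of $f$ is within $O(\varepsilon^{1/2})$ of (3.6), and hence of $(\lambda_k)$.

Given any $x\ne0$, the distribution of $f$ is within $\varepsilon$ of $F$. The event $x=0$ has vanishing probability. By orthogonality it contributes at most $4L/q^s\le4/(q-1)$ to $\|f\|^2$. Thus $W(\mathcal L(f),F)=O(\varepsilon)$.

Because $q$ is odd, real characters are trivial in $x$. They carry at most a fraction $w\to0$ of $\|f\|^2$, and we delete them. Multiply $\Gamma$ by an odd cyclic group if necessary, so that it has at least $K$ nonreal characters and its size is still at most a constant times $K$.

Conjugate characters have equal coefficients in $f$. Order the conjugate pairs by decreasing coefficient, and take the first $J$ for (3.5). The coefficient list of $f^*$ is
$$(\tilde\lambda_k)=(\lambda_2,\lambda_2,\lambda_4,\lambda_4,\dots),$$
with $\tilde\lambda_K=0$ if $K$ is odd. By monotonicity,
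$$0\le\tilde\lambda_k\le\lambda_k,\qquad\sum_k(\lambda_k-\tilde\lambda_k)\le\lambda_1\to0.\tag{3.8}$$
Parseval's identity now gives $\|f-f^*\|=O(\varepsilon^{1/2})$. $\square$

PROOF OF THEOREM 1. Assume (a). We first build an $m\times K$ matrix $U$, with rows $u_i'$, such that
$$U'U=m\Lambda,\qquad\sum_iu_i=0,\qquad|u_i|^2=\tau\ \text{ for all }i,\tag{3.9}$$
and such that the entries of $UU'$ have histogram near $F$.

Fix $\varepsilon$ and use Lemma 3. Put $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_k)$ and $\rho=\tau/\operatorname{tr}\tilde\Lambda$. Then $\rho\ge1$, and $\rho\to1$ by (3.8). For $\gamma\in\Gamma$, let $u(\gamma)\in\mathbb R^K$ have coordinate pairs
$$(2\rho\lambda_{2j})^{1/2}\big(\operatorname{Re}\chi_j(\gamma),\operatorname{Im}\chi_j(\gamma)\big),\qquad j=1,\dots,J,$$
with a final zero if $K$ is odd. These vectors have squared length $\tau$, mean 0, and covariance $\rho\tilde\Lambda$. Also $u(\gamma_1)'u(\gamma_2)=\rho f^*(\gamma_1-\gamma_2)$.

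Let $m_1$ be the largest multiple of $|\Gamma|$ with $\rho m_1\le m-2K-3$. Fill $m_1$ rows with equally many copies of each $u(\gamma)$. Since $|\Gamma|\le CK=o(m)$, we have $m_1/m\to1$.

The remaining $m_2\ge2K+3$ rows must sum to zero and have cross-product matrix
$$R=m\Lambda-\rho m_1\tilde\Lambda\succeq(2K+3)\Lambda,\qquad\operatorname{tr}R=m_2\tau.$$
If $m_2$ is odd, first use three vectors of squared length $\tau$ at angles of $120^\circ$ in the first two coordinates. They sum to zero and contribute $(3\tau/2)I_2$. Subtracting this leaves $R$ nonnegative definite, because $K\lambda_2\ge\tau-\lambda_1\ge3\tau/4$ for large $K$.

We are left with $2M\ge2K$ rows and a nonnegative definite matrix $R_1$ of trace $2M\tau$. Choose an $M\times K$ matrix $Z$ with $Z'Z=R_1/2$. Every real symmetric matrix is orthogonally similar to one with constant diagonal [Horn (1954)]. Applying this to $ZZ'$ gives an orthogonal $O$ for which all rows of $OZ$ have squared length $\tau$. The rows of $OZ$ and $-OZ$ complete (3.9).

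The entries of $UU'$ have mean square $\operatorname{tr}\Lambda^2=1$. Its leading $m_1\times m_1$ block has histogram $\mathcal L(\rho f^*)$ and contributes $(m_1/m)^2\rho^2\sum\tilde\lambda_k^2\to1$ to that mean square. The other entries are therefore negligible in both number and sum of squares. So the histogram of $UU'$ is within $\varepsilon+o(1)$ of $F$. Letting $\varepsilon$ decrease slowly along the sequence gives convergence to $F$.

Construct an $n\times K$ matrix $V$ in the same way for $G$, and put
$$X=\tau^{-1/2}\,U\Lambda^{-1/2}V'.\tag{3.10}$$
The row and column sums of $X$ vanish. The matrices $XX'/n=UU'/\tau$ and $X'X/m=VV'/\tau$ have unit diagonal and satisfy (2.2). The nonzero eigenvalues of $X'X$ are $mn\lambda_k/\tau=e_k$. $\square$

**4. One dominant eigenvalue.** In Theorem 1, $\lambda_1$ tends to zero. For the Cardio data, Efron's figures give $\lambda_1=0.207/0.283\doteq0.73$. It is natural to look for a sharper form of the identity that uses this information.

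For $0\le\lambda\le1$, let $\mathcal A(\lambda)$ be the set of limits of $G_X$ along sequences of doubly standardized matrices with
$$\lambda_1\to\lambda\qquad\text{and}\qquad\lambda_2\to0.\tag{4.1}$$
Transposition shows that row histograms give the same set. By Theorem 1, $\mathcal A(0)$ contains every distribution of mean 0 and variance 1.

THEOREM 2. (a) *Every $G\in\mathcal A(\lambda)$ satisfies*
$$\int_0^\infty x^2\,dG(x)\ge\lambda^2/2.\tag{4.2}$$
*Hence, for each $\lambda>0$, some distributions of mean 0 and variance 1 are excluded.*

(b) *There is no algorithm that, given $\lambda\in(0,1)$, $G$, and a rational $\varepsilon>0$, computes $W(G,\mathcal A(\lambda))$ to within $\varepsilon$. This holds even if $G$ is a finite mixture of normals and point masses, with mean 0 and variance 1, and $\lambda$ and the mixture parameters are algebraic numbers.*

The reason for (b) is that the smaller eigenvalues add noise to the rank-one pattern of the leading eigenvector, and the variance of this noise cannot vary freely across groups of columns. Let $\mathcal C_r$ be the closure of the set of $r\times r$ matrices
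$$\big(\operatorname{tr}(S_uS_v)\big)_{u,v=1}^r,\tag{4.3}$$
where $S_1,\dots,S_r$ are real nonnegative definite matrices of any common size. This is the closure of the completely positive semidefinite cone of Laurent and Piovesan (2015).

It is convenient to allow other scales. If $G$ has mean 0 and standard deviation $s$, call $(\lambda,G)$ *attainable* when $G$, rescaled to variance 1, belongs to $\mathcal A(\lambda/s)$. A diagonal argument shows that the attainable pairs form a closed set among pairs with $s>0$.

LEMMA 4. *Suppose $(\lambda,G)$ is attainable and $\lambda>0$. There are random variables $a_1,a_2,D$, with $a_1,a_2$ independent and identically distributed, such that*
$$Ea_1^2=\lambda,\qquad E\{D\mid a_1,a_2\}=0,\qquad A=a_1a_2+D\sim G.\tag{4.4}$$
*For any Borel sets $B_1,\dots,B_r$, the matrix with entries $E\{D^2;\ a_1\in B_u,\ a_2\in B_v\}$ lies in $\mathcal C_r$.*

PROOF. By scaling, take $s=1$. For each matrix in the sequence write $\tau\,\mathbf{Cor}=VV'$ with $V'V=n\Lambda$. Let $(a_1,Z_1')$ and $(a_2,Z_2')$ be two independent, uniformly chosen rows of $V$, with the first coordinate separated. Put $D=Z_1'Z_2$ and $A=a_1a_2+D$. Then $A\sim G_X$, and
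$$Ea_1^2=\lambda_1,\qquad Ea_1Z_1=0,\qquad EZ_1Z_1'\preceq\lambda_2I.$$

Convergence in $W$ makes $A^2$ uniformly integrable. With $t=E\{a_1^2;|a_1|>T\}$ we have $E\{Aa_1a_2;|a_1|>T\}=t\lambda_1$. Cauchy–Schwarz then gives
$$t\lambda_1\le E\{A^2;|a_1|>T\}.$$
Since $P\{|a_1|>T\}\le T^{-2}$, the variables $a_1^2$ are uniformly integrable. So are $(a_1a_2)^2$ and $D^2$. Pass to a weakly convergent subsequence of $(a_1,a_2,D)$.

For bounded continuous $f$ and $g$,
$$|E\{Df(a_1)g(a_2)\}|\le\lambda_2\sup|f|\sup|g|\to0,$$
which proves (4.4) for the limit. For nonnegative bounded continuous $f_u$, before passing to the limit,
$$E\{D^2f_u(a_1)f_v(a_2)\}=\operatorname{tr}(S_uS_v),\qquad S_u=E\{f_u(a_1)Z_1Z_1'\}.$$
The limiting matrix lies in $\mathcal C_r$. Finally, approximate the indicators of the $B_u$ in probability by continuous functions with values in $[0,1]$. $\square$

PROOF OF THEOREM 2(a). For $\lambda>0$, Jensen's inequality and (4.4) give
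$$EA_+^2\ge E(a_1a_2)_+^2=\{E(a_1)_+^2\}^2+\{E(a_1)_-^2\}^2\ge\lambda^2/2.$$
A standardized two-point distribution with a sufficiently rare negative value violates this. $\square$

**5. Encoding a matrix in a histogram.** A histogram does not record which pair of columns produced a correlation. To prove Theorem 2(b), we design histograms from which the matrix in Lemma 4 can nevertheless be recovered.

Let $p_0=1$ and let $p_1=2,p_2,\dots,p_r$ be the first $r$ primes. The product $p_up_v$ determines the unordered pair $\{u,v\}$. Let $M$ be a symmetric $r\times r$ matrix with nonnegative entries, extended by zeros in row and column 0. Define $G_{\delta,M}$ as the distribution of
$$\sigma\,p_Up_V+\delta M_{UV}^{1/2}\,\xi.\tag{5.1}$$
Here $U$ and $V$ are uniform on $\{0,\dots,r\}$, $\sigma$ is a fair sign, and $\xi$ is standard normal, all independently. Put $\lambda=Ep_U^2$. The variance of (5.1) is $\lambda^2+\delta^2EM_{UV}$.

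LEMMA 5. (a) *If $M\in\mathcal C_r$, then $(\lambda,G_{\delta,M})$ is attainable for every $\delta>0$.*

(b) *If $(\lambda,G_{\delta,M_\delta})$ is attainable along a sequence $\delta\to0$, and $M_\delta\to M_*$, then $M_*\in\mathcal C_r$.*

PROOF OF (a). By closedness, assume $M$ has the form (4.3), and put $S_0=0$. Let $Y=(\sigma p_U,Z')'$, where given $(\sigma,U)$,
$$Z\sim N(0,\ \delta L^{-1/2}I_L\otimes S_U).$$
The covariance of $Y$ has one eigenvalue $\lambda$, and its others tend uniformly to 0 as $L\to\infty$. For independent copies $Y_1,Y_2$, the central limit theorem shows that the distribution of $Y_1'Y_2$ tends to $G_{\delta,M}$. The second moments agree for every $L$.

For fixed $L$, take $N$ independent copies of $Y$. Form their Gram matrix and raise every diagonal entry to $T=\max_i|Y_i|^2$, calling the result $B$. Then
$$C=\frac1T\begin{pmatrix}B&-B\\-B&B\end{pmatrix}$$
is a correlation matrix with zero row sums. The matrix $X=(2NC)^{1/2}$ is doubly standardized and has $\mathbf{Cor}=C$.

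Almost surely $T=O(\log N)$, so the diagonal change is negligible as $N\to\infty$. By the strong law for $U$-statistics, the histogram of $TC$ tends to the distribution of $Y_1'Y_2$, which is symmetric. The eigenvalues of $TC/(2N)$ tend to those of $EYY'$, padded with zeros. Let $N\to\infty$ and then $L\to\infty$. $\square$

PROOF OF (b). Write $M=M_\delta$. Constants $c,C>0$ do not depend on $\delta$, which is taken small. Call a quantity *negligible* if it is $O(\delta^j)$ for every $j$.

Take $(a_1,a_2,D)$ from Lemma 4. Replace each $a_i$ by $|a_i|$, and multiply $D$ and $A$ by the product of the two signs, counting 0 as positive. The moment conditions and the cone property are preserved, and $|A|$ is distributed as the absolute value of (5.1). In particular,
$$ED^2=EA^2-\lambda^2=\delta^2EM_{UV}.\tag{5.2}$$

It follows that $a_1a_2$ tends weakly to $p_Up_V$. Any subsequential weak limit of $a_1$ is therefore bounded and nonnegative, and the squares of its moments equal those of $p_U$. Hence
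$$a_1\to p_U\quad\text{weakly}.\tag{5.3}$$
We must strengthen this to an error much smaller than $\delta$.

Let $\mathcal P=\{p_up_v:0\le u,v\le r\}$, a set of integers. Call $p_0,\dots,p_r$ its *exact* points, since (5.1) adds no noise there, and call the others *noisy*. Put
$$d(x)=\operatorname{dist}(|x|,\mathcal P),\qquad d_1(x)=\min\{d(x),1\}.$$

*Step 1: a convex test function.* For $\pi\in\mathcal P$, let $\beta_\pi=0$ if $\pi$ is exact and $\beta_\pi=\delta^{1/2}$ if it is noisy. Let $t_\pi=\beta_\pi+(\beta_\pi^2+1/16)^{1/2}$, which lies in $[1/4,1/2)$. Define an even function $h$ by setting, for $x\ge0$,
$$h(x)=\begin{cases}2t_\pi(|x-\pi|-\beta_\pi)_+-(x-\pi)^2,&\text{if }|x-\pi|\le t_\pi\text{ for some }\pi\in\mathcal P,\\[2pt]1/16,&\text{otherwise.}\end{cases}\tag{5.4}$$
Values and slopes match at the interval endpoints, and $x^2+h(x)$ is convex. Jensen's inequality gives
$$\lambda^2+Eh(a_1a_2)\le EA^2+Eh(A).$$
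In (5.1), $h$ equals minus the squared noise term except on an event of negligible probability. Thus $Eh(A)+\delta^2EM_{UV}$ is negligible. By (5.2), $Eh(a_1a_2)$ is bounded above by a negligible quantity.

Let $\mathcal N$ be the set of $x\ge0$ within $4\delta^{1/2}$ of a noisy point. From (5.4), $h\ge d_1/16$ on $[0,\infty)\setminus\mathcal N$, while $h\ge-d^2\ge-4\delta^{1/2}d_1$ on $\mathcal N$. Therefore
$$Q:=E\{d_1(a_1a_2);\ a_1a_2\notin\mathcal N\}\le64\,\delta^{1/2}Ed_1(a_1a_2)+\text{negligible}.\tag{5.5}$$

*Step 2: the exact points determine $a_1$.* Put $\zeta(a)=\min\{1,\min_u|a-p_u|\}$. We claim
$$Ed_1(a_1a_2)\le C\,E\zeta(a_1)\qquad\text{and}\qquad E\zeta(a_1)\le CQ.\tag{5.6}$$
The first inequality follows from $d_1(a_1a_2)\le C\{\zeta(a_1)+\zeta(a_2)\}$.

For the second, fix disjoint open intervals $I_u$ around $p_u$, short enough that $|ab-p_u|\le1/4$ for $a\in I_u$ and $b\in I_0$. By (5.3), $P\{a_1\in I_u\}\ge c$. For such $a$ and $b$ we have $ab\notin\mathcal N$ and
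$$d_1(ab)\ge c\,|\log(a/p_u)+\log b|.$$
Let $Y_u$ have the distribution of $\log(a_1/p_u)$ given $a_1\in I_u$, and let stars denote independent copies. Then $E|Y_u+Y_0^*|\le CQ$. The identity
$$2Y_0=(Y_0+Y_0^*)+(Y_0+Y_0^{**})-(Y_0^*+Y_0^{**})$$
gives $E|Y_0|\le CQ$, and hence $E|Y_u|\le CQ$ for all $u$. This bounds the contribution of $\bigcup I_u$ to $E\zeta(a_1)$.

For $a\ge0$ outside $\bigcup I_u$, the numbers $d(a)$ and $d(2a)$ cannot both vanish, because twice a noisy point has three prime factors, counted with multiplicity. By continuity and growth at infinity, their maximum is at least some $c>0$. Consequently $d(ab)\ge c/2$ for all $b$ in a fixed small neighborhood of 1, or for all $b$ in one of 2. These neighborhoods can be chosen independently of $a$, since large $a$ puts $ab$ well beyond $\mathcal P$.

By (5.3), $a_2$ falls in each neighborhood with probability bounded below. For small $\delta$, the inequality $d(ab)\ge c/2$ implies $ab\notin\mathcal N$. Thus $P\{a_1\notin\bigcup I_u\}\le CQ$, proving (5.6).

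Together, (5.5) and (5.6) give $Q\le C\delta^{1/2}Q+\text{negligible}$. So $Q$ and $E\zeta(a_1)$ are negligible.

*Step 3: recovering $M$.* Partition $[0,\infty)$ into sets $B_u$ according to the nearest $p_u$. Put $\kappa=p_up_v$ when $a_1\in B_u$ and $a_2\in B_v$. Step 2 makes $E\min\{1,|a_1a_2-\kappa|\}$ negligible. Jensen's inequality gives $E(a_1a_2)^4\le EA^4\le C$, so $E(a_1a_2-\kappa)^2$ is negligible as well. Hence $D$ and $A-\kappa$ differ negligibly in $L^2$.

By (5.1) and (5.2), both $E(A-\kappa)^2$ and $Ed(A)^2$ equal $\delta^2EM_{UV}$ up to negligible error. The nonnegative variable
$$(A-\kappa)^2-d(A)^2$$
therefore has negligible mean. Let $\pi(A)$ be the point of $\mathcal P$ nearest to $|A|$. The displayed variable is at least $1/2$ when $\pi(A)\ne\kappa$ and $d(A)\le1/4$. Since $P\{d(A)>1/4\}$ is negligible, so is $P\{\pi(A)\ne\kappa\}$.

For each $\pi\in\mathcal P$ we now have, up to negligible errors,
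$$E\{D^2;\kappa=\pi\}=E\{d(A)^2;\pi(A)=\pi\}=\delta^2E\{M_{UV};\,p_Up_V=\pi\}.$$
Unique factorization and symmetry give
$$E\{D^2;\ a_1\in B_u,\ a_2\in B_v\}=\delta^2M_{uv}/(r+1)^2+\text{negligible}.$$
For $1\le u,v\le r$, the left side is a matrix in the closed cone $\mathcal C_r$. Divide by $\delta^2$ and let $\delta\to0$. $\square$

We need one result from complexity theory. In a two-player game, questions $(x,y)$ are drawn from a rational distribution on a finite set. The players return answers $(i,j)$ from finite sets, and a given rule decides whether they win. We take their question sets to be disjoint.

A finite-dimensional *entangled strategy* has answer probabilities
$$\operatorname{tr}(E_{xi}RE_{yj}R).\tag{5.7}$$
Here all matrices are Hermitian and nonnegative definite, $\operatorname{tr}R^2=1$, and $\sum_iE_{xi}=I$ for every question $x$ of either player. This is the usual definition, after Schmidt decomposition of the shared state and transposition of the second player's matrices. The *value* of the game is the supremum of the winning probability over these strategies.

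Ji et al. (2020) prove: *there is an algorithm that converts any Turing machine into a game whose value is 1 if the machine halts on empty input, and at most $1/2$ otherwise.*

PROOF OF THEOREM 2(b). Given a game, index the rows and columns of $M$ by the $r$ question–answer pairs of both players. Let $\mathcal Q$ be the set of symmetric matrices with nonnegative entries such that
$$\sum_{i,j}M_{(x,i),(y,j)}=1\qquad\text{for all questions }x,y\text{ of either player},\tag{5.8}$$
and such that the entries linking the two players, used as answer probabilities, win with probability 1. This is a compact rational polytope. We claim
$$\text{the value is }1\quad\Longleftrightarrow\quad\mathcal Q\cap\mathcal C_r\ne\varnothing.\tag{5.9}$$
This correspondence is that of Sikora and Varvitsiotis (2017). We check it for the closed cone.

Given a strategy, put $S_{xi}=R^{1/2}E_{xi}R^{1/2}$. The matrix of trace inner products satisfies (5.8) and reproduces (5.7). Replacing each $S$ by
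$$2^{-1/2}\begin{pmatrix}\operatorname{Re}S&-\operatorname{Im}S\\\operatorname{Im}S&\operatorname{Re}S\end{pmatrix}$$
shows that it lies in $\mathcal C_r$. If the value is 1, a subsequential limit of such matrices lies in $\mathcal Q\cap\mathcal C_r$.

Conversely, approximate $M\in\mathcal Q\cap\mathcal C_r$ by matrices (4.3), and put $R_x=\sum_iS_{xi}$. By (5.8), $\operatorname{tr}(R_xR_y)\to1$ for all $x,y$. Normalize one $R_x$ to obtain $R$ with $\operatorname{tr}R^2=1$. Then $\|R_x-R\|_2\to0$ for every $x$, where subscripts denote Schatten norms.

Write $S_{xi}=R_x^{1/2}E_{xi}R_x^{1/2}$ with $E_{xi}\succeq0$ and $\sum_iE_{xi}=I$, assigning the null space of $R_x$ to one answer. The inequality
$$\|R_x^{1/2}-R^{1/2}\|_4^2\le\|R_x-R\|_2$$
[Ando (1988)] and Hölder's inequality give $\|S_{xi}-R^{1/2}E_{xi}R^{1/2}\|_2\to0$. The strategies (5.7) therefore win with probability tending to 1. This proves (5.9).

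Now suppose the algorithm in Theorem 2(b) exists. Given a Turing machine, form its game and the polytope $\mathcal Q$. If $\mathcal Q$ is empty, which can be checked, the machine does not halt.

Otherwise, (5.8) shows that the standard deviation $s_\delta$ of $G_{\delta,M}$ is the same for all $M\in\mathcal Q$ and exceeds $\lambda$. Let $\bar G_{\delta,M}$ be the standardized distribution, and put
$$\omega(\delta)=\min_{M\in\mathcal Q}W\big(\bar G_{\delta,M},\mathcal A(\lambda/s_\delta)\big).$$
The set $\mathcal A(\lambda/s_\delta)$ is nonempty, by Lemma 5(a) applied to a suitable multiple of the identity. Coupling through (5.1) gives
$$W(G_{\delta,M},G_{\delta,\tilde M})^2\le\delta^2\max_{u,v}|M_{uv}-\tilde M_{uv}|.$$
For rational $\delta$, we could therefore compute $\omega(\delta)$ to any accuracy by running the algorithm on a finite rational net in $\mathcal Q$.

If the machine halts, (5.9) and Lemma 5(a) give $\omega(\delta)=0$ for all $\delta$. If it does not halt, then (5.9), Lemma 5(b) and compactness of $\mathcal Q$ give $\omega(1/j)>0$ for some integer $j$.

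Run the machine while also computing $\omega(1),\omega(1/2),\dots$ with increasing accuracy. Eventually either the machine halts or some $\omega(1/j)$ is certified positive. This would decide the halting problem. $\square$

**6. Remarks.**

REMARK 6.1 (The limit is needed). At fixed $c_2$, not every shape can be approached. Suppose $G$ is supported on $[-B,B]$ with third moment $-\gamma<0$. The third moment of $G_X$ is nonnegative by the Schur product theorem, and $G_X$ is supported on $[-\tau,\tau]$. Expanding the cube under an optimal coupling, with $w=W(G_X,G)$, gives
$$\gamma\le3B^2w+(4B+\tau)w^2.$$
Thus $w$ is at least a constant, depending on $G$, times $c_2^{1/4}$. No matching rate is claimed for Section 3, whose constants are very large.

REMARK 6.2 (Normal columns). Let $\mathbf x_1,\mathbf x_2$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a correlation matrix with eigenvalues normalized as in (2.1). Then $\tilde m^{1/2}\mathbf x_1'\mathbf x_2/m$ is distributed as $\sum\lambda_k\xi_k\eta_k$, with independent standard normal $\xi_k,\eta_k$. If $\lambda_1\to0$ this tends to $N(0,1)$, although by Theorem 1 the entries of $\Sigma$ can have any limiting shape. Even under normal theory, then, the row histogram is not in general a null distribution for the column correlations. Without normality, the Corollary shows that $\tilde m$ and the eigenvalues do not supply one either.

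REMARK 6.3 (Spherical designs). When the eigenvalues are equal, the normalized rows in (3.9) form a spherical 2-design in the sense of Delsarte, Goethals and Seidel (1977). So whenever $K\to\infty$ and $m/K\to\infty$, there are $m$-point 2-designs in $\mathbb R^K$ whose inner products, multiplied by $K^{1/2}$, have any prescribed limiting distribution of mean 0 and variance 1.

REMARK 6.4 (Larger ranks). Condition (a) of Theorem 1 is necessary because the histograms include the diagonal, as in Efron's identity. One could instead delete the diagonal and allow $K$ to be comparable with $n$, as it is for the Cardio matrix. The construction here does not determine which shapes are possible in that case.
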